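# Hardness of Polychromatic TSP Beyond the TSP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Polychromatic Traveling Salesman Problem* (PCTSP), a tour must cycle through $k$ color classes of equal size in an order of its choosing, where $k$ is part of the input. The algorithm of Schibler, Suri and Xue solves two ordinary TSP instances, and guarantees only a factor of 2 even if both are solved exactly. We ask whether part of this loss is unavoidable. For every $\varepsilon>0$, we show that Euclidean PCTSP in some constant dimension $d(\varepsilon)$ is NP-hard to approximate within $1+1/e-\varepsilon$, even when near-optimal solutions of both TSP instances are available. We also show that any NP-hard gap $\alpha$ for metric TSP with bounded integer distances rules out a ratio of $\alpha+e^{-\alpha}-\varepsilon$ for metric PCTSP, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On a line, PCTSP is NP-hard to approximate within $49/48-\varepsilon$ and has a randomized $(3/2+1/e)$-approximation.

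## 1 Introduction

Metric TSP can be approximated within slightly less than $3/2$ [16], and the strongest hardness bound we know of is $111/110$ [18]. In Euclidean space of fixed dimension it has a PTAS [4], and on a line it is trivial.

Schibler, Suri and Xue [20] introduced the following colored version. The input consists of *color classes* $V_1,\dots,V_k$, each with $m$ points of a metric space. For a cyclic order $\sigma$ of the colors, a *$\sigma$-cycle* is a cycle whose colors repeat in the order $\sigma$, and a *$\sigma$-tour* is a $\sigma$-cycle through all points. PCTSP asks for a shortest $\sigma$-tour over all $\sigma$. They proved that the problem is APX-hard in the plane, and that an $\alpha$-approximation for metric TSP gives a $2\alpha$-approximation for metric PCTSP.

Their algorithm first solves an *ordering TSP* on the colors, in which the distance between two colors is the weight of a minimum perfect matching between their classes. The matchings between consecutive colors form a cycle cover. A *gluing TSP*, on one point of each cycle, then joins the cycles.

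The resulting bound equals 2 even when $\alpha=1$. This paper asks whether that is a weakness of the method: **how hard is PCTSP once the difficulty of its two TSP instances is taken away?** We find that an order can determine which points the matchings pick up for free, so that choosing it is a maximum coverage problem.

Several related problems have been studied. Evans et al. [11] consider shortest alternating cycles on collinear colored points. For Ordered TSP, sampling from an LP and reconnecting the missed vertices gives the ratio $3/2+1/e$ [3, 7], since improved to $1.791$ [1]. Our algorithm for the line follows the same pattern, but samples pairs of colors. Bhore, Chan and Manurangsi [6] carry Feige's hardness of maximum coverage [12] to boxes in constant dimension. For tours there is a further difficulty, since a tour may leave the intended routes and cover parts of many sets.

### 1.1 Main results

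The number of colors is unbounded in all of our results. The first one answers the question in fixed dimension, where the gluing TSP has a PTAS.

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $d$ such that Euclidean PCTSP in $\mathbb R^d$ is NP-hard to approximate within $1+1/e-\varepsilon$. This holds even if a $(1+\varepsilon)$-approximate solution of the ordering TSP is given with the input.*

The second shows that this hardness can be added to that of TSP with bounded metrics [9].

**Theorem 2.** *Let $\alpha\ge1$ and $B$ be constants. Suppose that, given a metric with distances in $\{1,\dots,B\}$ and an integer $Z$, it is NP-hard to distinguish whether the shortest TSP tour has length at most $Z$ or more than $\alpha Z$. Then for every $\varepsilon>0$, metric PCTSP has no polynomial-time $(\alpha+e^{-\alpha}-\varepsilon)$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even for integer distances bounded by a constant.*

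Unless P = NP we have $\alpha\le3/2$. So whatever gap is eventually proved for TSP with bounded metrics, PCTSP is harder by more than $0.22$.

Finally, APX-hardness already appears in dimension one. There the algorithm of [20] guarantees a ratio of about $5/2$, which we improve.

**Theorem 3.** *For every $\varepsilon>0$, PCTSP in $\mathbb R^1$ is NP-hard to approximate within $49/48-\varepsilon$.*

**Theorem 4.** *PCTSP in $\mathbb R^1$ has a randomized polynomial-time algorithm with expected approximation ratio $3/2+1/e$.*

**Organization.** Section 2 fixes notation. Sections 3 and 4 treat the line. Section 5 proves Theorem 1 and Section 6 proves Theorem 2. Neither of these two depends on the results for the line.

## 2 Preliminaries

As in [20], distinct points may coincide. A *layer* of $\sigma$ is a pair $(s,t)$ of consecutive colors. A $\sigma$-tour consists of one perfect matching from $V_s$ to $V_t$ for each layer. Let $W(s,t)$ be the minimum weight of such a matching. It satisfies the triangle inequality, and its sum $W(\sigma)$ over all layers is the objective of the ordering TSP.

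We write $\mathsf{opt}(\sigma)$ for the length of a shortest $\sigma$-tour, and $\mathsf{opt}=\min_\sigma\mathsf{opt}(\sigma)$. In the reductions, $q\ge10$ is a large integer constant, and
$$\delta=1/q,\qquad \kappa=(1-\delta)^q .$$
Thus $\kappa\to1/e$ as $q\to\infty$.

**Observation 5.**

(a) *We may use cyclic sequences that contain every color at least once, taking a separate copy of the class for each occurrence. Skipping the surplus copies does not lengthen any cycle.*

(b) *Suppose edges $(a,b)$ and $(a',b')$ of one layer lie in different cycles. Swapping them for $(a,b')$ and $(a',b)$ merges the cycles and adds at most $2\,\mathrm{dist}(a,a')$ to the length.*

Two of our constructions use *sites*. A site is a location holding one point of every color. All other points are called *movers*.

Given a perfect matching in a layer $(s,t)$, start at a mover of color $s$ and follow its edge. On reaching a site, continue along the edge that leaves the site's point of color $s$. This traces a path ending at a mover of color $t$, which we call a *leg*. Distinct legs share no edge. An edge *enters* a site if it ends there and begins elsewhere. A tour must enter every site.

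**Observation 6.** *Suppose an instance is divided into gadgets, each consisting of some sites and one mover of every color. Fix a cyclic sequence containing all colors. For each gadget, take a closed route that visits its movers in this sequence and passes through all its sites. Then, for a common order $\sigma$, the points of each gadget form a $\sigma$-cycle no longer than its route.*

*Proof.* Start with the cycle of the movers and a cycle of length zero at each site. Insert each site into one leg whose route passes through it. Each insertion is a swap that merges two cycles. Then apply Observation 5(a). ∎

## 3 Approximation for PCTSP in $\mathbb R^1$

We first derive a formula for $\mathsf{opt}(\sigma)$, and then use it to choose the order.

### 3.1 The optimal tour for a given order

Let $x_{s,1}\le\dots\le x_{s,m}$ be the points of color $s$. For $i<m$, let $I_{s,i}=[x_{s,i},x_{s,i+1}]$, and let $\gamma_i(s,t)$ be the length of $I_{s,i}\cap I_{t,i}$. The following is a layered version of the patching argument of Gilmore and Gomory [13].

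**Lemma 7.** *We have $W(s,t)=\sum_i|x_{s,i}-x_{t,i}|$ and*
$$\mathsf{opt}(\sigma)=W(\sigma)+2\sum_{i=1}^{m-1}\ \min_{\text{layers }(s,t)}\gamma_i(s,t).$$
*An optimal $\sigma$-tour can be computed in polynomial time.*

*Proof.* Let $F_s(x)$ count the points of color $s$ to the left of $x$. In layer $(s,t)$, at least $|F_s(x)-F_t(x)|$ edges pass over a generic $x$. The sorted matching attains this bound for every such $x$, which gives the formula for $W$.

For each $i<m$, a tour has an edge leaving the set formed by the first $i$ points of all classes. Another edge of the same layer $(s,t)$ must enter this set. Both edges span $I_{s,i}\cap I_{t,i}$. Inside that interval $F_s=F_t=i$, so these two crossings are counted neither in $W(s,t)$ nor for another index $i$. This proves the lower bound.

For the upper bound, take one copy of the line for each layer, subdivided at all input coordinates. Build a directed multigraph as follows.

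- In layer $(s,t)$, draw a path from $x_{s,i}$ to $x_{t,i}$ for every $i$.
- Represent each point of color $t$ by an arc of length zero from the layer before $t$ to the layer after $t$.

This gives $m$ closed walks. In a layer minimizing $\gamma_i$, walks $i$ and $i+1$ either meet or are separated by exactly $I_{s,i}\cap I_{t,i}$. In the second case, add that interval in both directions.

The multigraph is now balanced and connected. An Euler circuit uses the arc of each point once, in the color order $\sigma$, and so gives a $\sigma$-tour of at most the stated length. ∎

### 3.2 Choosing the order

Assume $k\ge3$, since otherwise there is only one cyclic order. Let $y$ range over the subtour polytope of the complete graph on the colors. That is, $y\ge0$, every degree is 2, and every cut has value at least 2. We solve the linear program
$$\min\ \sum_f W(f)y_f+2\sum_{i,f}\gamma_i(f)z_{i,f}\qquad\text{subject to}\quad 0\le z_{i,f}\le y_f,\quad \sum_f z_{i,f}=1\ \ (i<m),$$
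where $f$ ranges over pairs of colors. By Lemma 7 its value is at most $\mathsf{opt}$.

We use three known facts.

1. A *1-tree* is a spanning tree on the colors $2,\dots,k$ together with two edges at color 1. The 1-trees are the bases of a matroid whose base polytope contains $y$ [15].
2. Swap rounding [8] samples in polynomial time a base $T$ with $\Pr[f\in T]=y_f$ and $\Pr[T\cap F=\emptyset]\le\prod_{f\in F}(1-y_f)$ for every edge set $F$.
3. Any even set of colors has a perfect matching of $W$-weight at most $\frac12\sum_fW(f)y_f$ [21].

The algorithm samples $T$, adds a minimum matching on its odd-degree colors, and takes an Euler circuit. It applies Lemma 7 to this sequence of colors and then removes repetitions.

**Proof of Theorem 4.** Let $\ell_i=|I_{1,i}|$. Since $T$ has an edge at color 1, we have $\min_{f\in T}\gamma_i(f)\le\ell_i$. For $0\le r<\ell_i$, let $p(r)$ be the sum of $z_{i,f}$ over the pairs with $\gamma_i(f)\le r$. Then $0\le p(r)\le1$, and
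$$\Pr\Big[\min_{f\in T}\gamma_i(f)>r\Big]\le e^{-p(r)}\le1-p(r)+1/e .$$
Integrating over $r$ gives
$$\mathbb E\min_{f\in T}\gamma_i(f)\le\sum_f\gamma_i(f)z_{i,f}+\ell_i/e .$$
The Euler circuit has expected $W$-weight at most $\frac32\sum_fW(f)y_f$. Hence the expected tour length is at most $\frac32\mathsf{opt}+\frac2e\sum_i\ell_i$. Every tour visits both extreme points of $V_1$, so $2\sum_i\ell_i\le\mathsf{opt}$. ∎

## 4 Hardness for PCTSP in $\mathbb R^1$

We reduce from Max 3-SAT with three distinct variables per clause. By Håstad's theorem [14], it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $1/8-\delta$ fraction of the clauses.

Replace each variable by $q$ copies, and each clause by its $q^3$ versions. Satisfiability is preserved. So is the second case, as one sees by choosing a random copy of each variable. Now at most a $\delta$ fraction of the clauses containing a variable contain any other given variable.

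### 4.1 Clause gadget

There is one neutral color $0$. Each variable $v$ has five colors: a *hub* $v^*$, and two *leaves* $\ell^1,\ell^2$ for each literal $\ell\in\{v,\bar v\}$.

A clause $\ell_1\vee\ell_2\vee\ell_3$ has eight gadgets, one for each $(b_1,b_2,b_3)\in\{1,2\}^3$. A gadget assigns a shift $\theta(s)$ to each color $s$:

- $-1/2$ to the hubs of the three variables;
- $+1/2$ to the three *marked* leaves $\ell_1^{b_1},\ell_2^{b_2},\ell_3^{b_3}$;
- $0$ to all other colors.

The *cost* of the gadget under $\sigma$ is
$$c=\sum_{(s,t)}|\theta(s)-\theta(t)|+2\Big(1-\max_{(s,t)}|\theta(s)-\theta(t)|\Big),$$
where $(s,t)$ ranges over the layers. Both terms are nonnegative.

### 4.2 Full construction

Number the gadgets $1,\dots,G$. In gadget $j$, color $s$ has the points $j(q+2)+i+\theta_j(s)$ for $i=0,\dots,q$.

Each of the $q$ gaps inside this gadget has $\gamma(s,t)=1-|\theta_j(s)-\theta_j(t)|$. Gaps between gadgets have length between 1 and 3. Lemma 7 therefore gives
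$$q\sum_jc_j\ \le\ \mathsf{opt}(\sigma)\ \le\ (q+1)\sum_jc_j+6G. \tag{1}$$

**Proof of Theorem 3.** Suppose the formula is satisfiable. For each variable $v$ with true literal $\ell$, list the colors
$$0,\ \ell^1,\ v^*,\ \ell^2,\ 0,\ \bar\ell^1,\ 0,\ \bar\ell^2 ,$$
and concatenate these lists. In every gadget the six shifted colors occur once each, and some hub is adjacent to a marked leaf. So $c_j\le6$, and (1) with Observation 5 gives $\mathsf{opt}\le6(q+2)G$.

Now suppose every assignment violates at least a $1/8-\delta$ fraction of the clauses, and fix any $\sigma$. Call a gadget *spoiled* if two of its shifted colors are consecutive and belong to different variables. If $v$ occurs in $n_v$ clauses, each of the five layers starting at a color of $v$ spoils at most $8\delta n_v$ gadgets. Since $\sum_vn_v=3G/8$, at most $15\delta G$ gadgets are spoiled.

In an unspoiled gadget, no two consecutive colors have the same nonzero shift. Its cost is therefore 6 if some hub is adjacent to its own marked leaf, and 7 otherwise.

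Let $p_\ell$ be half the number of leaves of $\ell$ adjacent to their hub. A hub has two neighbors, so $p_v+p_{\bar v}\le1$. Among the gadgets of a clause, the fraction in which no hub is adjacent to its own marked leaf is $\prod_{j=1}^3(1-p_{\ell_j})$. This is at least the probability that the clause is violated when each $v$ is independently set true with probability $p_v$. Consequently
$$\sum_jc_j\ge\big(6+\tfrac18-\delta-7\cdot15\delta\big)G .$$
By (1), the ratio between the two cases tends to $49/48$ as $q\to\infty$. ∎

## 5 Hardness for Euclidean PCTSP in $\mathbb R^d$

The idea is to line many unit segments, called corridors, with sites. Every order forces the movers to travel about one unit per corridor. A good order sends them through every corridor once. If no good order exists, about a $1/e$ fraction of the corridors must be paid for separately.

We first prepare a suitable coverage problem. We then build a gadget in which nearby corridors are orthogonal, so that a detour through other corridors costs as much as it covers.

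### 5.1 A coverage problem

A *test system* has a set $X$ of variables, a set $\Lambda$ of labels, and a list of tests. A test $\tau$ consists of a set $X_\tau$ of $q$ variables and a map $z_\tau:\Lambda\to\mathbb Z_q$.

Given lists $A(i)\subseteq\Lambda$ for $i\in X$, a pair $(\tau,r)$ with $r\in\mathbb Z_q$ is *covered* if $z_\tau(a)=r$ for some $i\in X_\tau$ and $a\in A(i)$. The next lemma is a variant of Feige's construction [12].

**Lemma 8.** *For each $q$ there is a finite set $\Lambda$ for which it is NP-hard to distinguish the following cases.*

- *Yes: some lists of size one cover all pairs.*
- *No: for every $\lambda\ge0$, any lists of average size $\lambda$ leave at least a $\kappa^\lambda-3\delta$ fraction of the pairs uncovered.*

*In both cases the test system has these properties.*

- (P1) *All variables lie in the same number of tests, and this number is bounded by a constant.*
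- (P2) *For $i\ne i'$, at most a $\delta$ fraction of the tests containing $i$ contain $i'$.*
- (P3) *For every $i$ and $a\ne a'$, at most a $2\delta$ fraction of the tests containing $i$ have $z_\tau(a)=z_\tau(a')$.*

*Proof.* A Label Cover instance is a bipartite graph on $U\cup V$ with a map $\pi_f:\Sigma\to\Sigma'$ for each edge $f$. A labeling satisfies $f$ if $\pi_f$ sends the label of its end in $U$ to the label of its end in $V$. For biregular graphs with constant degrees and alphabets, it is NP-hard to distinguish whether all edges or at most a $q^{-7}$ fraction can be satisfied [19, 12].

We first make the instance smooth, in the sense of Khot [17]. The new left vertices are the $q$-tuples over $U$, labeled by $q$-tuples over $\Sigma$. An edge picks a position and an old edge at that position. It leads to the tuple in which that entry is replaced by its neighbor, and it projects that entry of the label while copying the others.

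The new instance is biregular, and its edges split into copies of the old instance, so both cases are preserved. Two distinct labels of a left vertex now have equal projections on at most a $\delta$ fraction of its edges. We keep the notation $U,V,\Sigma,\Sigma'$ for the new instance.

Let $C=q^5+1$, $X=U\times[C]$ and $\Lambda=[C]\times\Sigma$. There is one test for every choice of

- a vertex $v\in V$ and edges $f_1,\dots,f_q$ at $v$, repetitions allowed, with left ends $u_1,\dots,u_q$;
- distinct *indices* $c_1,\dots,c_q\in[C]$;
- functions $x:\Sigma'\to\mathbb Z_q$ and $\xi:\Lambda\to\mathbb Z_q$.

Its variables are the $(u_p,c_p)$. Its map is
$$z_\tau(c_p,a)=p+x(\pi_{f_p}(a)),\qquad z_\tau(c,a)=\xi(c,a)\quad\text{if }c\notin\{c_1,\dots,c_q\}.$$

Biregularity gives (P1). A random test containing $(u,c)$ uses a given other index with probability at most $q^{-4}$, which gives (P2). For (P3), two labels of index $c$ collide with probability at most $2\delta$, by smoothness. If one of the two labels has another index, then its value is uniform and independent of the other's whenever that index is unused. They then collide with probability at most $q^{-4}+\delta$.

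If a labeling $L$ satisfies all edges, give $(u,c)$ the label $(c,L(u))$. The values $p+x(L(v))$ in a test exhaust $\mathbb Z_q$, so we are in the Yes case.

Otherwise, take lists of average size $\lambda$ and a random test. Let $S$ be the total size of its $q$ lists, so $\mathbb E S=q\lambda$. Say that a *clash* occurs if these lists contain labels $(c_p,a)$ and $(c_{p'},a')$ with $p\ne p'$ and $\pi_{f_p}(a)=\pi_{f_{p'}}(a')$.

Fix everything except $x$ and $\xi$. Without a clash, the listed labels take at most $S$ independent uniform values. Each $r$ is then uncovered with probability at least $(1-\delta)^S$.

A clash with $S\le q^2$ can arise in two ways.

1. A list of size at most $q^2$ contains a label with the index of another variable of the test. This has probability at most $q\cdot q^2\cdot q^{-4}=\delta$.
2. Two lists of size at most $q^2$ contain labels of their own indices with equal projections.

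Let $\beta$ be the probability of the second event for a fixed pair $p,p'$. Label each $u\in U$ by choosing a random $c$ and then a random label of index $c$ in $A(u,c)$, if there is one. Label each $v\in V$ by doing the same independently at a random neighbor and projecting. Two independent indices differ with probability at least $1/2$, so an expected fraction of at least $\beta/(2q^4)$ of the edges is satisfied. Hence $\beta\le2q^{-3}$, and the second event has total probability at most $\delta$.

If $S>q^2$, then $(1-\delta)^S\le\delta$. The uncovered fraction is therefore at least $\mathbb E(1-\delta)^S-3\delta\ge\kappa^\lambda-3\delta$, by Jensen's inequality. ∎

### 5.2 Corridor gadget

Let $g=2q^4$. Fix a connected $2|\Lambda|$-regular graph $\Gamma$ of girth at least $g$ [10]. Split it into 2-factors by Petersen's theorem, orient their cycles, and label the factors by $\Lambda$. Every vertex then has one incoming and one outgoing edge with each label. We write $(u,a)$ for the edge with label $a$ leaving $u$.

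We use the mod 2 homology cover of $\Gamma$, whose natural map to a cube also underlies the embeddings in [5]. Fix a root of $\Gamma$. For each walk from the root, ignoring orientations, record the set $y$ of edges used an odd number of times. Let $Y$ be the family of these sets. The set $y$ determines the endpoint $u(y)$ of the walk. Define
$$y\cdot a=y\,\triangle\,\{(u(y),a)\}.$$
The map $y\mapsto y\cdot a$ permutes $Y$ in cycles of length at least $g$. The graph on $Y$ with all edges $\{y,y\cdot a\}$ is connected.

**Observation 9.** *If $0<|y\triangle y'|<g$, then $y\triangle y'$ is a path and $u(y)\ne u(y')$.*

Indeed, $y\triangle y'$ is then a nonempty forest, and only $u(y)$ and $u(y')$ can have odd degree in it.

Number the tests $1,\dots,t$. For a test $\tau$ and $y\in Y$, the *port* $P_\tau(y)$ has the following coordinates.

- A *long* coordinate for each $(u,r)\in V(\Gamma)\times\mathbb Z_q$. Its value is the parity, 0 or 1, of the number of edges $(u,a)\in y$ with $z_\tau(a)=r$.
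- A *short* coordinate for each edge of $\Gamma$. Its value is $\delta$ if the edge is in $y$, and 0 otherwise.
- A *height*, equal to $q\tau$.

The dimension depends only on $q$.

The *corridor* $(\tau,y,r)$ is the unit segment from $P_\tau(y)$ to the point obtained by flipping its long coordinate $(u(y),r)$. If $r=z_\tau(a)$, its far end is at distance $\delta$ from $P_\tau(y\cdot a)$.

On each corridor we place $q^2-q$ sites, at distances $\delta+j\delta^2$ from its port for $j=1,\dots,q^2-q$. Every site is at distance at least $\delta$ from all ports and from all sites of other corridors. In particular, an edge entering a site will have length at least $\delta^2$.

### 5.3 Full construction

The colors are the pairs $(i,y)\in X\times Y$. In the gadget of $\tau$, the mover of color $(i,y)$ lies at $P_\tau(y)$ if $i\in X_\tau$, and at $P_\tau(\emptyset)$ otherwise. The instance has polynomial size. Let $D=tq|Y|$ be the number of corridors.

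**Lemma 10.** *An order $\sigma_0$ with $W(\sigma_0)\le(1+2\delta)D$ can be computed in polynomial time. In the Yes case, $\mathsf{opt}\le(1+2\delta)D$.*

*Proof.* Choose any label $a_i$ for each variable $i$. The permutation $y\mapsto y\cdot a_i$ has at most $|Y|/g$ cycles. Connect them by a tree of edges $\{y,y\cdot a\}$, each taken in both directions. An Euler circuit gives a closed walk from $\emptyset$ with at most $(1+2/g)|Y|$ steps that includes every step $y\to y\cdot a_i$. Read it as a sequence of colors $(i,y)$, and concatenate these sequences over all $i$.

The mover of gadget $\tau$ changes location only during the $q$ walks with $i\in X_\tau$. Each step can be routed along a corridor and a segment of length $\delta$. The routes have total length at most $(1+\delta)(1+2/g)D$. Removing repeated colors gives $\sigma_0$.

In the Yes case, choose labels that cover all pairs. The routes then traverse every corridor, so Observation 6 gives one cycle per gadget. The movers of a color $(i,\emptyset)$ in consecutive gadgets are at distance $q$. Merging the cycles there costs at most $2qt\le2D/g$, and the total is at most $(1+2\delta)D$. ∎

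**Lemma 11.** *Every order has $W(\sigma)\ge(1-4\delta)D$. In the No case, $\mathsf{opt}\ge(1+\kappa-10\delta)D$.*

*Proof.* Fix $\sigma$ and an arbitrary perfect matching in each layer. We first extract lists $A_y(i)$ from $\sigma$, one system of lists for each $y\in Y$.

Consider a color $(i,y)$ with $y\ne\emptyset$. Let $y^+=y'$ if its successor is $(i,y')$, and let $y^+=\emptyset$ if its successor belongs to another variable. Since $y^+\ne y$, we can choose an edge $(u,a)\in y\triangle y^+$. By Observation 9, at most one $y^*\in Y$ satisfies
$$u(y^*)=u\quad\text{and}\quad|y\triangle y^*|<q^4 .$$
If it exists, put $a$ into $A_{y^*}(i)$.

Each color contributes at most one entry, so the lists have average size at most 1. Call a corridor $(\tau,y,r)$ *claimed* if the lists $A_y$ cover $(\tau,r)$.

Return to the color $(i,y)$ and its chosen edge $(u,a)$. For a test $\tau$ containing $i$, let $Q$ be the leg starting at the mover of this color in gadget $\tau$. Call $Q$ *regular* if both of the following hold.

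1. The successor of $(i,y)$ does not belong to another variable of $X_\tau$.
2. If $|y\triangle y^+|<g$, then no other edge $(u,a')\in y\triangle y^+$ has $z_\tau(a')=z_\tau(a)$.

By Observation 9, condition 2 concerns at most one edge $(u,a')$. So by (P2) and (P3), the leg is regular for at least a $1-3\delta$ fraction of the tests containing $i$. The total number of regular legs is at least $(1-3\delta)tq(|Y|-1)\ge(1-4\delta)D$.

Let $n(Q)$ count the sites of unclaimed corridors entered by $Q$. We show that every regular leg satisfies
$$\|Q\|\ge1\qquad\text{and}\qquad(1+\delta)\|Q\|\ge1+\delta^2n(Q). \tag{2}$$
If $\|Q\|\ge q$, this follows from $\|Q\|\ge\delta^2n(Q)$.

Suppose $\|Q\|<q$. Then $Q$ stays in gadget $\tau$, and by condition 1 it ends at $P_\tau(y^+)$. The short coordinates give $\delta\sqrt{|y\triangle y^+|}<q$, so $|y\triangle y^+|<q^4$. By condition 2, the ends of $Q$ differ by 1 in the long coordinate $\phi=(u,z_\tau(a))$. In particular $\|Q\|\ge1$.

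Any corridor parallel to $\phi$ that $Q$ meets has the form $(\tau,y',z_\tau(a))$ with $u(y')=u$. The short coordinates again give $|y\triangle y'|<q^4$. Hence $y'=y^*$, and this corridor is claimed. All unclaimed corridors met by $Q$ are thus orthogonal to $\phi$.

For an edge $f$ of $Q$, let $f_\phi$ be its displacement in coordinate $\phi$. Always $\|f\|\ge|f_\phi|$. Suppose $f$ enters a site of an unclaimed corridor. If it starts on the same corridor, then $f_\phi=0$ and $\|f\|\ge\delta^2$. Otherwise $\|f\|\ge\delta$. Either way,
$$(1+\delta)\|f\|\ge|f_\phi|+\delta^2 .$$
Summing over the edges of $Q$ proves (2).

Applying (2) to minimum matchings gives $W(\sigma)\ge(1-4\delta)D$.

In the No case, apply Lemma 8 to each system $A_y$. Since $\kappa^\lambda$ is convex and decreasing, at least $(\kappa-3\delta)D$ corridors are unclaimed. A tour $T$ enters all their sites. We use (2) on the regular legs, and the bound $\delta^2$ on every other edge that enters a site. This yields
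$$(1+\delta)\|T\|\ge(1-4\delta)D+(1-\delta)(\kappa-3\delta)D,$$
and so $\|T\|\ge(1+\kappa-10\delta)D$. ∎

**Proof of Theorem 1.** By Lemmas 8, 10 and 11, it is NP-hard to approximate $\mathsf{opt}$ within any factor below $(1+\kappa-10\delta)/(1+2\delta)$. The reduction can also output $\sigma_0$, which solves the ordering TSP within a factor $(1+2\delta)/(1-4\delta)$. As $q\to\infty$, these factors tend to $1+1/e$ and $1$. ∎

## 6 Hardness for metric PCTSP

We now make the ordering TSP hard as well. The colors form many copies of a hard TSP instance, and each unit of travel in a copy can pass through one set of a coverage instance. Tours that are $\lambda$ times too long then select $\lambda$ times as many sets, and still miss about an $e^{-\lambda}$ fraction of the elements. We exclude unintended routes with a random structure that has few short cycles, a device used for undirected routing by Andrews and Zhang [2].

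From a single SAT formula, compute both a test system as in Lemma 8 and an instance $(K,d_K,Z)$ of the TSP gap problem in Theorem 2. We may assume that $|K|\le Z\le B|K|$ and that $|K|$ exceeds any chosen constant, since otherwise the gap problem is easy.

### 6.1 A random incidence graph

Take $2Z$ disjoint copies of the test system, and put $Z$ of them on each of two *sides*. Let $M=8q^3|\Lambda|^2$. The *elements* are the triples $(\tau,r,j)$ with $r\in\mathbb Z_q$ and $j\in[M]$. For each variable $i$ and label $a$ there is a *set*
$$\{(\tau,z_\tau(a),j): i\in X_\tau,\ j\in[M]\}.$$

By (P1), all sets have the same constant size $\Delta\ge M$. Writing $h=|X|$ for the number of variables in one copy, there are $E=2hZ\Delta$ elements. Each lies in at most $q|\Lambda|$ sets. In the Yes case, each side is partitioned by $hZ$ sets. In the No case, by convexity, any $2hZ\lambda$ sets miss at least a $\kappa^\lambda-3\delta$ fraction of the elements.

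Subdivide each edge $uw$ of the complete graph on $K$ into $d_K(u,w)$ *segments*. Form a multigraph whose nodes are the elements, the sets, and $h$ further nodes called *maps*. Join each set to its elements. Join each map to each set by one edge for every segment.

Now replace every node by $N$ copies, and every edge by an independent, uniformly random perfect matching between the copies of its ends. Call the result $I$, and call its edges *incidences*. Let $R=2q^2\Delta B$. A map copy is *good* if the nodes within distance $R$ of it induce a tree in $I$.

**Lemma 12.** *For a suitable polynomial $N$, the following hold together with probability at least $2/3$.*

(a) *At least a $1-\delta$ fraction of the map copies are good.*

(b) *In the No case, for every $\lambda$, any $2hZN\lambda$ set copies miss at least a $\kappa^\lambda-4\delta$ fraction of the element copies.*

*Proof.* Exploring the ball around a map copy reveals at most $b$ incidences, where $b$ is independent of $N$ and is polynomial because $R$ is constant. Each revealed incidence closes a cycle with probability at most $b/(N-b)$. With $N=20qb^2$, a copy fails to be good with probability at most $\delta/10$. By Markov's inequality, (a) fails with probability at most $1/10$.

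For (b), fix a family containing an $x_S$ fraction of the copies of each set $S$. A copy of an element $\omega$ is missed with probability $\prod_{S\ni\omega}(1-x_S)$. This is also the probability of missing $\omega$ when each original set $S$ is chosen independently with probability $x_S$. By Jensen's inequality, the expected missed fraction is at least $\kappa^\lambda-3\delta$.

Reveal the at most $q|\Lambda|EN$ incidences between sets and elements one at a time. Exchanging two partners in a matching changes the number of missed copies by at most 2. By Azuma's inequality, a shortfall of $\delta EN$ has probability at most
$$\exp\Big(-\frac{\delta^2EN}{8q|\Lambda|}\Big)\le\exp\Big(-\frac{EN|\Lambda|}{\Delta}\Big).$$
There are $2^{EN|\Lambda|/\Delta}$ families, so (b) fails with probability at most $(2/e)^{EN|\Lambda|/\Delta}<1/10$. ∎

### 6.2 Full construction

Build an unweighted graph $H$ by expanding the nodes of $I$.

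- An element copy becomes a path on $q$ vertices. These vertices are the sites.
- A set copy becomes vertices $p_0,\dots,p_\Delta$, with no edges among them.
- A map copy becomes two copies, one per side, of the vertex set of the subdivided complete graph on $K$, with no edges among them.

Each incidence becomes two edges of $H$. The incidence between a set copy and its $j$-th element joins $p_{j-1}$ and $p_j$ to the two ends of the element's path. An incidence between a set copy and a map copy joins $p_0$ and $p_\Delta$ to the two ends of its segment, on the side of the set. The *chain* of a set copy is the path from $p_0$ to $p_\Delta$ through all its elements.

The metric is the distance in $H$, truncated at $R$. There is a color $(u,c)$ for each $u\in K$ and each map copy $c$. Its two movers lie at the two copies of $u$ in $c$. Let $D=qEN$ be the number of sites.

**Lemma 13.** *Let $c$ be a good map copy and $u,w\in K$. Any simple path of length less than $R$ in $H$ from a copy of $u$ in $c$ to a copy of $w$ in $c$ contains $d_K(u,w)$ vertex-disjoint chains.*

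*Proof.* An *excursion* from a node $O$ of $I$ is a subpath of length at least 2 whose two ends, and no other vertices, lie in $O$. The path projects into a subtree of $I$, so every excursion leaves and returns by the two edges of a single incidence. Call an excursion *trivial* if it starts in a set copy, runs along the path of one element, and returns.

The given path splits into excursions from $c$, each joining the ends of a segment. There are at least $d_K(u,w)$ of them, and none is trivial. It suffices to show that an inclusion-minimal nontrivial excursion has a chain as its interior.

Let such an excursion leave $O$ by an incidence with $O'$. Its interior joins two distinct vertices of $O'$. By minimality, the interior consists of edges within $O'$ and trivial excursions from $O'$. A map copy has neither of these. If $O'$ were an element copy, the excursion itself would be trivial. So $O'$ is a set copy, and the interior is a subpath of its chain.

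If $O$ were the $j$-th element of $O'$, this subpath would join $p_{j-1}$ to $p_j$ and hence pass through $O$, which is impossible. So $O$ is a map copy, and the subpath joins $p_0$ to $p_\Delta$. ∎

**Proof of Theorem 2.** In the Yes case, pad an optimal tour of $K$ to a closed walk with between $Z$ and $Z+2B$ segment steps. On each side, assign the $hZ$ sets of the partition bijectively to the pairs consisting of a map and one of the first $Z$ steps. Assign arbitrary sets of that side to the remaining steps.

List the colors one map copy at a time, following the walk. Route each step through the chain of that copy of its assigned set which is joined to the current map copy at this segment. A step has length $\Delta(q+1)+2$. Since incidences form perfect matchings, every copy of every set in the two partitions is used. The routes therefore pass through all sites.

Changing map copies costs at most $R$ per side, and merging the two sides costs at most $2R$. As we may assume $Z\ge R$, Observations 5 and 6 give
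$$\mathsf{opt}\le2hN\big((Z+2B)(\Delta(q+1)+2)+R\big)+2R=(1+O(\delta))D .$$

In the No case, assume the conclusions of Lemma 12 and fix a $\sigma$-tour $T$. Consider a color $(u,c)$ with $c$ good, and let $(w,c)$ be the next color of $c$ in $\sigma$. Two legs start at the movers of $(u,c)$. We claim some set copies for them, so that
$$(1+\delta)\cdot(\text{length of the two legs})\ \ge\ 2q\Delta\,d_K(u,w)+n, \tag{3}$$
where $n$ counts the sites they enter outside all claimed set copies.

If one leg has length at least $R$, we claim nothing. Then (3) holds because $\delta R=2q\Delta B$ and every edge entering a site has length at least 1.

Otherwise, each leg expands to a walk of the same length in $H$, within its own side. Both walks end in the map copy of the successor of $(u,c)$. Their projections to $I$ share no incidence and lie in a tree, so that map copy must be $c$. Thus the successor is $(w,c)$.

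By Lemma 13, each walk contains $d_K(u,w)$ disjoint chains, and we claim their set copies. Each chain has $q\Delta$ sites, and each walk is at least as long as the number of distinct sites it visits. This proves (3).

Define $\lambda$ by writing the sum of $d_K(u,w)$ over all these colors as $hZN\lambda$. The colors of each good copy induce a TSP tour of $K$, so $\lambda\ge(1-\delta)\alpha$. At most $2hZN\lambda$ set copies are claimed. By Lemma 12, at least $(\kappa^\lambda-4\delta)D$ sites lie outside them, and $T$ enters each of these. Summing (3), and counting 1 for every other edge that enters a site, gives
$$(1+\delta)\|T\|\ge(\lambda+\kappa^\lambda-4\delta)D .$$

The function $\lambda+\kappa^\lambda$ is increasing for $\lambda\ge1/2$. Hence, for large $q$, the ratio between the two cases exceeds $\alpha+e^{-\alpha}-\varepsilon$. An approximation within this factor would decide SAT with probability at least $2/3$. All distances are integers between 0 and $R$. ∎

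## 7 Conclusion

PCTSP remains hard to approximate within nearly $1+1/e$ when both of its TSP subproblems are essentially solved, and for bounded metrics its hardness adds to that of TSP. Two restrictions remain in these results. The dimension in Theorem 1 grows as $\varepsilon$ shrinks, and Theorem 2 uses the bound on distances to keep the reduction polynomial. It also remains open whether metric PCTSP is NP-hard to approximate within some factor above $3/2$.
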